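# A Sharp Statistical-Query Threshold for Distilling One-versus-Rest Margin Classifiers from a Teacher of Known Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Student-Label Mixing (SLaM) corrects a teacher's pseudo-labels under two assumptions: the student knows the teacher's accuracy on each example, and wrong labels are uniform over a list of $k$ candidate classes. We determine how far the second assumption can be weakened when the first holds exactly. Say that a teacher has *skew* $\lambda$ if no wrong label has probability above $\lambda/k$.

For $L$-class data with one-versus-rest margin $\gamma$, we give an iteration that reaches error $\epsilon$ from $O(1/((1-\lambda)^2\gamma^2\epsilon^2))$ examples whenever $\lambda<1$. It remains polynomial up to $\lambda=1+\Omega(\gamma)$ if the teacher's accuracy exceeds $\lambda/k$ by a constant.

Our main result is a matching lower bound. Fix a small $\delta>0$, let $k=L$ be large, and let $\gamma$ be small in terms of $L$. There are teachers of skew $1+\gamma^{1-\delta}$, correct with probability *exactly* 99% on every example, from which a statistical query student needs complexity $\gamma^{-\Omega(\sqrt L/\log L)}$ to exceed accuracy $(1+\delta)/L$. Under the weaker argmax margin, the same complexity bound gives a positive error floor for every fixed departure from uniformity.

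## 1 Introduction

In distillation with unlabeled examples, a teacher labels a large pool of data once, and a student is trained on the resulting pseudo-labels. Some of these labels are wrong. Kontonis et al. [1] propose to estimate the probability $\alpha(x)$ that the teacher is right on $x$ and to build it into the student's loss. For two classes with margin $\gamma$, they prove that exact knowledge of $\alpha(x)$, bounded away from $1/2$, lets a linear student reach error $\epsilon$ from $O(1/(\gamma^2\epsilon^2))$ examples.

With two classes, $\alpha(x)$ describes the noise completely. With more classes, one must also say where the mistakes go, and SLaM assumes that they are uniform over the teacher's top $k$ classes. A validation set can help to estimate $\alpha(x)$, but it cannot make the mistakes uniform. We therefore ask: *if the student knows $\alpha(x)$ exactly, how uneven can the mistakes be?*

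For one-versus-rest margins and a growing number of classes, the answer does not depend on how accurate the teacher is, as long as its accuracy is a constant in $[1/2,1)$. What matters is whether a wrong label can be more likely than it would be under a uniform guess from the list. A relative excess of a small multiple of $\gamma$ is harmless. A relative excess of $\gamma^{1-\delta}$ can reduce every efficient statistical query (SQ) student to guessing.

We prove the following results.

1. **Learning below the threshold.** Under a one-versus-rest margin, a simple iteration matches the rate of [1] for any number of classes and any skew bounded below $1$. It stays polynomial up to skew $1+\Omega(\gamma)$ when $\alpha(x)-\lambda/k=\Omega(1)$ (Theorem 4.1).
2. **Hardness above it.** At skew $1+\gamma^{1-\delta}$, with $L$ large and $\gamma\le L^{-C_\delta\sqrt L}$, beating guessing by a factor $1+\delta$ has SQ complexity $\gamma^{-\Omega(\sqrt L/\log L)}$. The teacher's accuracy is a known constant (Theorem 4.2).
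3. **Necessity of the remaining assumptions.** In the same regime, under an argmax margin, mistakes that are uniform up to a factor $1\pm\delta$ force error $\Omega(\delta(1-\alpha))$. If the teacher's list may be random, a top-2 teacher whose list always contains the truth can force accuracy at most $\delta$ (Theorem 4.4).

## 2 Related Work

**Distillation and Loss Correction.** Iliopoulos et al. [2] model a teacher that is right with probability $\alpha(x)$ and otherwise outputs an adversarial label. SLaM [1] replaces this label by a uniform one from a list. Skew interpolates between these two models. A known, invertible confusion matrix can be corrected for [3], and multiclass perceptrons then apply [4]. In our setting the distribution of the wrong label is unknown and depends on the example.

**Learning Noisy Halfspaces.** Margin halfspaces with a known noise rate are efficiently learnable [5, 1, 6]. Under Massart noise, where only an upper bound on the rate is known, one can efficiently reach that bound as the error on noisy labels [7, 8]. Doing better is SQ-hard for general halfspaces [9, 10]. Those lower bounds rely on the learner not knowing $\alpha(x)$, whereas ours give it to the learner.

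We use several ideas from this literature. Our iteration combines the noise-corrected residual of [5, 1] with the inverse-margin weights of [7, 8]. Our lower bound uses hidden Gaussian directions [11], polynomial features as in [9], and the periodic comb with displaced central teeth of Nasser and Tiegel [10]. They take the displacement extremely small so that moments nearly match. We add a band-limited correction that permits an inverse-polynomial displacement, and we couple $L$ such combs so that the teacher's accuracy is exactly constant.

**Multiclass Classification with Noise.** The closest lower bound is that of Diakonikolas, Ma, Ren and Tzamos [12], for a known confusion matrix. Their matrices are singular, so some class is labeled correctly with probability at most $1/2$. In their result on beating guessing, the lead of the true label vanishes with the dimension. Our teachers can be 99% accurate on every example, our data have a margin, and the lower bound is matched by an algorithm. Recent robust multiclass learners [13, 14] assume Gaussian or log-concave marginals, while our algorithm is distribution-free. Channels that make labels look random are studied abstractly in [15].

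## 3 Distilling from a Skewed Teacher

Examples $x\in\mathbb R^d$ satisfy $\|x\|_2\le1$ and have a ground-truth class $g(x)\in[L]$. The error of a classifier $f$ is $\mathbf P[f(x)\ne g(x)]$, and its accuracy is one minus its error. A linear student with rows $w_1,\dots,w_L$ predicts $\arg\max_j w_j\cdot x$.

We use the two standard notions of separability (see [16]). Each requires a matrix $W^*$ with $\|W^*\|_F\le1$ such that, for all examples $x$ and all $j\ne g(x)$:

- *One-versus-rest margin $\gamma$:* $\ w^*_{g(x)}\cdot x\ge\gamma$ and $w^*_j\cdot x\le-\gamma$.
- *Argmax margin $\gamma$:* $\ (w^*_{g(x)}-w^*_j)\cdot x\ge\gamma$.

**Modelling Uneven Mistakes.**

**Definition 3.1 (Skewed Teacher).** Each example has a list $S(x)\ni g(x)$ of size $k(x)$. A teacher of accuracy $\alpha(x)$ and skew $\lambda$ outputs a random label $y\in S(x)$ with
$$\mathbf P[y=g(x)\mid x]=\alpha(x),\qquad \mathbf P[y=j\mid x]\le\lambda/k(x)\quad\text{for all }j\ne g(x).$$
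The student knows $\lambda$ and observes $(x,y,S(x),\alpha(x))$ during training. At test time it sees only $x$.

**Remark 3.2.** The consistency proof in [1] treats the top-$k$ list as fixed given $x$. Its teacher then has skew $k(1-\alpha)/(k-1)$, which is below $1$ exactly when $\alpha>1/k$. For two classes, $1-\lambda=2\alpha-1$. For a 99% accurate teacher with a long list, skew $1$ allows a wrong label about 100 times its uniform share.

**Training the Student.** Start from $W^{(0)}=0$. Given a fresh example, compute the scores $s=W^{(t)}x$ and the prediction $\hat\jmath=\arg\max_js_j$. Let
$$v=\begin{cases}\big(\mathbf 1\{y=\hat\jmath\}-\alpha(x)\big)\,e_{\hat\jmath}&\text{if }s_{\hat\jmath}\ge0,\\[4pt] \displaystyle\sum_{j\in S(x)}\frac{\mathbf 1\{y=j\}-\lambda/k(x)}{1+|s_j|}\,e_j&\text{if }s_{\hat\jmath}<0.\end{cases}\tag{1}$$
Let $W^{(t+1)}$ be the projection of $W^{(t)}+\mu\,vx^\top$ onto the Frobenius ball of radius $2/\gamma$.

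The first case uses $\alpha(x)$ to lower the score of a class that wrongly claims the example. The second handles examples that no class claims. For $\lambda\le1$, the true class is the only one that the teacher can name more often than $\lambda/k(x)$.

**Statistical Query Students.** An SQ student [17] adaptively asks for expectations of $[-1,1]$-valued functions of an example and the teacher's output. It has *complexity $Q$* if it makes at most $Q$ queries, each answered to within $1/Q$. It may be randomized and may output any classifier.

## 4 Distilling Linear Models: A Sharp Threshold

**Theorem 4.1 (Convergence Below the Threshold).** Suppose the data have one-versus-rest margin $\gamma$, the teacher has skew $\lambda$, and $\alpha(x)-\lambda/k(x)\ge\Delta\ge0$ for all $x$. Assume that
$$\beta:=1-\lambda+\gamma\Delta/3>0 .$$
Run (1) for $T\ge4/(\beta^2\gamma^2\epsilon^2)$ steps with $\mu=2/(\gamma\sqrt T)$. A uniformly random iterate among $W^{(0)},\dots,W^{(T-1)}$ has expected error at most $\epsilon$.

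When $\lambda<1$, one can always take $\Delta=0$. The proof is in Appendix B.

Our lower bounds share one parameter regime. For every $\delta\in(0,1/2]$ there are constants $c_\delta,C_\delta>0$ such that they hold whenever
$$\tfrac12\le\alpha\le1-\delta,\qquad L\ge C_\delta,\qquad \gamma\le L^{-C_\delta\sqrt L},\qquad Q=\gamma^{-c_\delta\sqrt L/\log L}.\tag{2}$$
A family of instances *limits accuracy to $\sigma$* if every SQ student of complexity $Q$, on some instance and with some valid answers, has accuracy at most $\sigma$ with probability at least 99%.

**Theorem 4.2 (Hardness Above the Threshold).** Under (2), there is a family of $L$-class instances in dimension at most $1/\gamma$ that limits accuracy to $(1+\delta)/L$. Every instance has one-versus-rest margin $\gamma$, and its teacher satisfies
$$S(x)=[L],\qquad \alpha(x)=\alpha\ \text{ for all }x,\qquad \lambda=1+\gamma^{1-\delta}.$$

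**Remark 4.3 (Sharpness).** Keep all other parameters of Theorem 4.2 and lower the skew to $1+\gamma/24$. Theorem 4.1 then applies with $\Delta=1/4$ and learns from $O(1/(\gamma^4\epsilon^2))$ examples. Estimating the mean update entry by entry makes it a polynomial SQ algorithm. Thus, as $L\to\infty$, the critical skew is $1+\gamma^{1-o(1)}$.

The lower bound is superpolynomial however slowly $L$ grows. For the largest $L$ allowed by (2), it is $\exp\big(\Omega(\log^2(1/\gamma)/(\log\log(1/\gamma))^2)\big)$. The obstacle is computational: the true label leads every other label by at least $1/4$, so empirical risk minimization succeeds with polynomially many examples.

Our last theorem concerns the argmax margin, which is the natural assumption for a softmax student.

**Theorem 4.4 (Argmax Margins).** Under (2), there are two families of $(L+1)$-class instances in dimension at most $1/\gamma$, with argmax margin $\gamma$ and $\alpha(x)=\alpha$ for all $x$, such that:

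1. In the first, every wrong label has probability within a factor $1\pm\delta$ of $(1-\alpha)/L$ on every example. It limits accuracy to $1-\delta(1-\alpha)/4$.
2. In the second, the teacher outputs a random ranked pair of classes. The pair always contains $g(x)$, and $g(x)$ is first with probability $\alpha$. It limits accuracy to $\delta$.

**Remark 4.5.** The first family has skew below $1$, so Theorem 4.1 does not extend to argmax margins in the SQ model. With exactly uniform mistakes the problem would be easy [4]. The second family satisfies the noisy teacher model of [1] with $k(x)=2$, provided its top-2 set may be random given $x$. Hence exact knowledge of $\alpha(x)$ and $k(x)$ does not suffice under that reading of the model.

**The Idea of the Lower Bound.** An example consists of $L$ Gaussian blocks, each with its own hidden direction. Block $j$ is *on* if its projection lies on a central tooth of a comb. Exactly one block is on, and it determines the class. Off blocks use slightly displaced teeth, which queries cannot distinguish from the original ones.

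A low-degree polynomial can separate the two kinds of teeth only near the origin, so a block in the *tail* is never on. This absence could be detected. The teacher hides it by naming each tail block with probability about $1/L$, just as if labels were independent of examples. A displacement $h$ gives margin proportional to $h$ and requires the probability $(1+O(h))/L$. This is why the threshold lies at $1+\gamma^{1-o(1)}$.

The number of tail blocks varies between examples, while the teacher's accuracy must not. Lemma C.6 gives explicit class weights and label probabilities that meet both requirements exactly.

## 5 Conclusion, Limitations, and Broader Impact

For one-versus-rest margin data, SLaM's uniformity assumption can be replaced by a cap of about $1/k$ on each wrong label. With many classes, SQ students cannot tolerate a noticeably larger cap, even from a very accurate teacher whose accuracy they know.

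Our lower bounds are restricted to the SQ model, and they are superpolynomial only when $L$ grows. The hard teachers reveal a label or a ranked pair, and richer soft labels could carry more information. We do not know whether the $\gamma^{-4}$ rate near the threshold is necessary. The work is theoretical, and we make no claim that trained teachers resemble our construction.

## Appendix A: Notation

The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1$ are fixed absolute constants. We write $G$ for a standard Gaussian and $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}\,dt$.

## Appendix B: Convergence Below the Threshold

*Proof of Theorem 4.1.* Let $U=2W^*/\gamma$, which lies in the projection ball. Fix $x$ and the current $W$, and write $g,\alpha,k$ for their values at $x$. The scores $s^*=Ux$ satisfy $s^*_g\ge2$ and $s^*_j\le-2$ for $j\ne g$.

**Claim 1.** $\ \mathbf E[v\mid x]\cdot(s^*-s)\ge\beta\,\mathbf 1\{\hat\jmath\ne g\}$.

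*Proof.* The wrong labels have total probability at most $(k-1)\lambda/k$, so $\alpha-\lambda/k\ge1-\lambda$.

Suppose first that $s_{\hat\jmath}\ge0$. If $\hat\jmath=g$, the mean update is zero. Otherwise $\mathbf E[v_{\hat\jmath}\mid x]\le\lambda/k-\alpha\le0$ and $s^*_{\hat\jmath}-s_{\hat\jmath}\le-2$. Their product is at least $2(\alpha-\lambda/k)\ge1-\lambda+\Delta\ge\beta$.

Now suppose that all scores are negative. For $j\in S(x)$, put $b_j=\mathbf P[y=j\mid x]-\lambda/k$ and $c_j=1/(1+|s_j|)$. Then $b_g\ge\Delta$, all other $b_j$ are nonpositive, and $\sum_jb_j=1-\lambda$. Since $-c_js_j=1-c_j$,
$$\sum_jc_jb_j(s^*_j-s_j)\ \ge\ 2\sum_jc_j|b_j|+\sum_jb_j(1-c_j)\ \ge\ 1-\lambda+c_gb_g .$$
Finally, $|s_g|\le2/\gamma$ and $\gamma\le1$ give $c_g\ge\gamma/3$. ∎

**Claim 2.** $\ \|v\|_2\le1$.

*Proof.* This is immediate in the first case of (1). In the second,
$$\|v\|_2^2\le(1-\lambda/k)^2+(k-1)(\lambda/k)^2=1+(\lambda/k)(\lambda-2),$$
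and $\beta>0$ implies $\lambda<2$. ∎

Projection does not increase the distance to $U$. The two claims therefore give
$$\mathbf E\|W^{(t+1)}-U\|_F^2\le\mathbf E\|W^{(t)}-U\|_F^2-2\mu\beta\,\mathbf E[\mathrm{err}(W^{(t)})]+\mu^2 .$$
Summing over $t<T$, the average expected error is at most $(4/\gamma^2+\mu^2T)/(2\mu\beta T)=2/(\beta\gamma\sqrt T)\le\epsilon$. ∎

## Appendix C: Hardness Above the Threshold

### C.1 Parameters

Fix a real, even Schwartz function $\Lambda$ whose Fourier transform equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Let
$$C_0=\max\Big\{16,\ 3\sup_t\sum_{i\in\mathbb Z}|\Lambda'(t-i)|\Big\}.$$
With $C_1$ the absolute constant chosen in Lemma C.3, set
$$\zeta=\gamma^{1-\delta},\quad h=\frac{\zeta}{C_0},\quad \nu=\frac{\delta^2}{12},\quad N=\Big\lfloor\frac{\delta\log(1/\gamma)}{C_1\log L}\Big\rfloor,\quad m=\lfloor N\sqrt L\rfloor .$$
Call a quantity *negligible* if it is at most $C^Lh^{-1}e^{-\nu m/2}$.

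For large $C_\delta$ we have $m\ge\delta\sqrt L\log(1/\gamma)/(4C_1\log L)$. By (2), increasing $C_\delta$ makes $m$ exceed any desired multiple of both $L$ and $\log(1/\gamma)$. Take $c_\delta=\nu\delta/(64C_1)$, and then take $C_\delta$ large enough that every negligible quantity below is at most $e^{-\nu m/4}$ and
$$\zeta\le\tfrac12,\qquad \nu L\ge1,\qquad 8L/\delta^2\le Q\le e^{\nu m/16}.\tag{3}$$

### C.2 A Single Block

Let $b=h^{-1}\mathbf 1_{[-2h,-h]}$ and $\omega=4\cdot\mathbf 1_{[1/4,1/2]+\mathbb Z}$. Define
$$\psi_1(t)=\sum_{i\in\mathbb Z}b(t-i),\qquad q(t)=\sum_{|i|\le N}\big(b(t-i)-b(t-i-3h)\big),\qquad r=q*\Lambda,$$
$$\psi_0=\frac{\psi_1-q+(\zeta+r)\,\omega}{1+\zeta}.$$
Here $\psi_1$ is a comb, $\psi_1-q$ is the comb with its central teeth moved right by $3h$, and the last term corrects the low frequencies of this move.

Writing each difference of values of $\Lambda$ as an integral of $\Lambda'$ gives $|r|\le C_0h=\zeta$. The supports of $\psi_1-q$ and $\omega$ are disjoint, so $0\le\psi_0,\psi_1\le1/h$.

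Split the teeth of $\psi_1$ into the *on* set and the *tail*:
$$\mathcal O=\bigcup_{|i|\le N}[i-2h,i-h],\qquad \mathcal T=\bigcup_{|i|>N}[i-2h,i-h].$$
We have $\psi_0=0$ on $\mathcal O$ and $\psi_1=(1+\zeta)\psi_0$ on $\mathcal T$. Let $\psi_{\rm on}=\psi_1\mathbf 1_{\mathcal O}$, and let $u(t)=-\zeta$ on $\mathcal T$ and $u(t)=1$ elsewhere. Checking $\mathcal O$, $\mathcal T$ and the remaining points separately gives
$$\psi_{\rm on}-u\,\psi_0=\psi_1-\psi_0.\tag{4}$$

**Lemma C.1 (Smoothing).** For $\psi\in\{\psi_0-1,\psi_1-1\}$ and $s\ge1$, we have $\sup_t|\mathbf E\,\psi(t+sG)|\le CNe^{-s^2}$.

*Proof.* The functions $\psi_1$ and $\omega$ are nonnegative and 1-periodic with mean $1$, so their Fourier coefficients have modulus at most $1$. After smoothing, each differs from $1$ by at most $\sum_{n\ne0}e^{-2\pi^2s^2n^2}\le Ce^{-s^2}$. Since
$$(1+\zeta)(\psi_0-1)=(\psi_1-1)+\zeta(\omega-1)+(\omega r-q),$$
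it remains to treat $\chi=\omega r-q$.

We have $\|\chi\|_1\le(4\|\Lambda\|_1+1)\|q\|_1\le CN$. Also $\hat\chi(\xi)=\sum_n\omega_n\hat r(\xi-n)-\hat q(\xi)$, where $\omega_n$ are the Fourier coefficients of $\omega$. For $|\xi|\le1/4$, only $n=0$ contributes and $\hat r(\xi)=\hat q(\xi)$, so $\hat\chi(\xi)=0$. Therefore
$$|\mathbf E\,\chi(t+sG)|\le\|\chi\|_1\int_{|\xi|>1/4}e^{-2\pi^2s^2\xi^2}d\xi\le CNe^{-s^2}.\qquad∎$$

**Lemma C.2 (Hidden Direction).** Let $z\sim\mathcal N(0,I_m)$ and let $a$ be uniform on $\{\pm1\}^m$. For $\psi\in\{\psi_0-1,\psi_1-1\}$ and any fixed $\phi$ with $|\phi|\le1$,
$$\mathbf E_a\big|\mathbf E_z[\psi(a\cdot z)\phi(z)]\big|\le Ch^{-1}e^{-m/16}.$$

*Proof.* Let $\varepsilon_a$ be the sign of the inner expectation. The left side equals $\mathbf E_z[\phi(z)\,\mathbf E_a\varepsilon_a\psi(a\cdot z)]$. By Cauchy–Schwarz, its square is at most
$$\mathbf E_{a,a'}\big|\mathbf E_z[\psi(a\cdot z)\psi(a'\cdot z)]\big|$$
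for independent $a,a'$.

If $|a\cdot a'|\le m/2$, then $a\cdot z$ given $a'\cdot z$ is Gaussian with variance at least $3m/4$. Lemma C.1 bounds the corresponding term by $CNh^{-1}e^{-3m/4}$. The other pairs have probability at most $2e^{-m/8}$ by Hoeffding's inequality, and each contributes at most $h^{-2}$. The lemma follows since $N\le m$. ∎

### C.3 Many Blocks

Let $z=(z_1,\dots,z_L)$ consist of independent standard Gaussian vectors in $\mathbb R^m$. An instance is indexed by $a=(a_1,\dots,a_L)$ with $a_i\in\{\pm1\}^m$. Write $t_i=a_i\cdot z_i$, $u_i=u(t_i)$ and $u_0=1$. Define
$$M_0=\prod_i\psi_0(t_i),\qquad M_g=\psi_{\rm on}(t_g)\prod_{i\ne g}\psi_0(t_i)\quad(g\in[L]).$$
Where $M_g>0$, block $g$ is the only block with $t_i\in\mathcal O$. Where $M_0>0$, there is no such block.

Call $\mathbf u=(u_1,\dots,u_L)\in\{1,-\zeta\}^L$ *good* if at most $\nu L$ of its entries equal $-\zeta$. Let $\mathcal E$ be the event that $\mathbf u$ is good and $\|z_i\|_2^2\le4m$ for all $i$.

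**Lemma C.3 (Margin).** There is an injective map $z\mapsto\Phi(z)\in\mathbb R^d$, independent of $a$, with $d\le1/\gamma$ and $\|\Phi(z)\|_2\le1$ on $\mathcal E$. For each $a$ there is $W^*$ with $\|W^*\|_F\le1$ such that, whenever $M_g(z)>0$ for some $g\in\{0,\dots,L\}$, every $j\in[L]$ satisfies
$$w^*_j\cdot\Phi(z)\ge\gamma\ \text{ if }j=g,\qquad w^*_j\cdot\Phi(z)\le-\gamma\ \text{ if }j\ne g.$$

*Proof.* Let $H(t)=-\prod_{|i|\le N}(t-i)(t-i+1/4)$, of degree $n=4N+2$. It is positive exactly on the intervals $(i-1/4,i)$ with $|i|\le N$. Thus it is positive on $\mathcal O$ and negative wherever $\psi_0>0$.

All these points are at distance at least $h$ from $\mathbb Z$ and at least $1/8$ from $\mathbb Z-1/4$. In a progression of step $1$, the $(j+1)$-st closest point to $t$ is at distance at least $j/2$. Applying this to the two progressions of roots gives
$$|H(t)|\ge\frac h8\Big(\frac{(2N)!}{2^{2N}}\Big)^2\ge\frac h8\Big(\frac Ne\Big)^{4N}.$$

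Put $\tilde z_i=(z_i,\sqrt m)/\sqrt{5m}$ and $\Phi(z)=L^{-1/2}(\tilde z_1^{\otimes n},\dots,\tilde z_L^{\otimes n})$. This map is injective and has norm at most $1$ on $\mathcal E$. Each root $\rho$ of $H$ satisfies $|\rho|\le m$, so
$$\frac{t_j-\rho}{4m}=\frac{\sqrt{5m}}{4m}\,\big(a_j,-\rho/\sqrt m\big)\cdot\tilde z_j$$
is a linear form in $\tilde z_j$ of norm at most $1$. Take the tensor product of these forms, multiply it by $-L^{-1/2}$, and place it in block $j$. This gives $w^*_j$ with
$$\|w^*_j\|_2\le L^{-1/2},\qquad w^*_j\cdot\Phi(z)=\frac{H(t_j)}{L(4m)^n}.$$
Since $m\le N\sqrt L$, for a large absolute constant $C_1$ we obtain
$$|w^*_j\cdot\Phi(z)|\ge\frac{h\,(4e\sqrt L)^{-4N}}{128N^2L^2}\ge\zeta L^{-C_1N}\ge\gamma .$$
Restricting to symmetric tensors preserves the inner products and does not increase norms. It gives $d=L\binom{m+n}{n}\le L\big(e(1+\sqrt L)\big)^n\le L^{C_1N}\le1/\gamma$. ∎

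**Lemma C.4 (Truncation).** The quantity $\mathbf E_z\big[\mathbf 1_{\mathcal E^c}\prod_i(\psi_0+\psi_1)(t_i)\big]$ is negligible.

*Proof.* The factors are independent, and each has mean at most $4$ by Lemma C.1. Let $\varphi$ be the density of $\mathcal N(0,m)$. Each tooth has integral $1$, and $\varphi(N+l)\le e^{-N^2/(2m)}\varphi(l)$ for $l\ge0$. Hence
$$\mathbf E\big[(\psi_0+\psi_1)(t_i)\mathbf 1\{t_i\in\mathcal T\}\big]\le4\sum_{l\ge N}\varphi(l)\le4e^{-N^2/(2m)}.$$
By a union bound over sets of blocks, the event that $\mathbf u$ is not good contributes at most $8^Le^{-\nu LN^2/(2m)}\le8^Le^{-\nu m/2}$. Since $\mathbf P[\|z_i\|_2^2>4m]\le e^{-m/2}$, the norm conditions contribute at most $L4^L(2/h)e^{-m/2}$. ∎

The next proposition reduces all our lower bounds to finite algebra. Let $\mathcal R$ be the set of possible teacher outputs, with $|\mathcal R|\le2L$.

**Proposition C.5 (From an Identity to a Lower Bound).** For $g\in\{0,\dots,L\}$ and $o\in\mathcal R$, let $A_{g,o}$ be a function of $\mathbf u$ with $|A_{g,o}|\le8^L$. For $g\ge1$, assume it does not depend on $u_g$. Suppose there are a distribution $p$ on $\mathcal R$ and $\sigma\in[0,1]$ such that, for all good $\mathbf u$ and all $g,o$,
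$$A_{g,o}\ge0,\qquad\sum_{g=0}^Lu_gA_{g,o}=p(o),\qquad u_g\sum_oA_{g,o}\le\sigma .$$
Draw $(z,g,o)$ with density proportional to $\mathbf 1_{\mathcal E}M_gA_{g,o}$ relative to the Gaussian. Use $\Phi(z)$ as the example, $g$ as its class, and $o$ as the teacher's output. These instances limit accuracy to $\sigma+1/Q$.

The example determines $z$ and $g$. So, given the example, the teacher outputs $o$ with probability $A_{g,o}/\sum_{o'}A_{g,o'}$.

*Proof.* Choose $a$ uniformly. For a fixed function $\phi(z,g,o)\in[-1,1]$, put
$$S_a(\phi)=\sum_{g,o}\mathbf E_z[\mathbf 1_{\mathcal E}M_gA_{g,o}\phi],\qquad\tilde S_a(\phi)=\sum_{g,o}\mathbf E_z[\mathbf 1_{\mathcal E}M_0\,u_gA_{g,o}\phi].$$

*Step 1: $\mathbf E_a|S_a(\phi)-\tilde S_a(\phi)|$ is negligible.* By Lemma C.4 we may remove $\mathbf 1_{\mathcal E}$ from both sums. The terms with $g=0$ agree. For $g\ge1$, identity (4) gives
$$M_g-u_gM_0=(\psi_1-\psi_0)(t_g)\prod_{i\ne g}\psi_0(t_i).$$
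Fix $a_i,z_i$ for all $i\ne g$. Then $A_{g,o}$ is a constant, so Lemma C.2 applies to $(a_g,z_g)$. Averaging over the other blocks bounds each of the $O(L^2)$ terms by $8^L4^L\cdot Ch^{-1}e^{-m/16}$.

*Step 2: queries.* Suppose $\phi$ does not depend on $g$, and let $\bar\phi(z)=\sum_op(o)\phi(z,o)$. The assumed identity gives $\tilde S_a(\phi)=\mathbf E_z[\mathbf 1_{\mathcal E}M_0\bar\phi]$. Remove $\mathbf 1_{\mathcal E}$, expand
$$M_0-1=\sum_j(\psi_0(t_j)-1)\prod_{i<j}\psi_0(t_i),$$
and apply Lemma C.2 to each term. With Step 1, this shows that $\mathbf E_a|S_a(\phi)-\mathbf E_z\bar\phi|$ is negligible.

The normalizing constant $Z=S_a(1)$ does not depend on $a$, because the Gaussian is invariant under sign changes. Hence $|Z-1|$ is negligible, and so is $|\mathbf E_zM_0-1|$. The true expectation of any $\phi$ is $S_a(\phi)/Z$, which differs from $S_a(\phi)$ by at most $|Z-1|$.

*Step 3: accuracy.* For a fixed classifier $f$, take $\phi=\mathbf 1\{f(\Phi(z))=g\}$. Then $\tilde S_a(\phi)\le\sigma\,\mathbf E_zM_0$. By Steps 1 and 2, $\mathbf E_a(\mathrm{accuracy}(f)-\sigma)_+$ is negligible.

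*Step 4: the oracle.* Let the oracle answer $\mathbf E_z\bar\phi$ whenever this is valid, and the true value otherwise. Fix the student's random bits and consider the run in which all answers are $\mathbf E_z\bar\phi$. Its queries and its output do not depend on $a$. By Markov's inequality and (3), all these answers are valid and the output has accuracy at most $\sigma+1/Q$, except with probability at most $(Q+1)Qe^{-\nu m/4}\le1/100$ over $a$. Averaging over the random bits yields the required instance. ∎

### C.4 A Teacher of Exactly Constant Accuracy

For distinct $g,j\in[L]$, define
$$P_g(v)=\prod_{i\ne g}(1-vu_i),\qquad P_{gj}(v)=\prod_{i\ne g,j}(1-vu_i),$$
with products over $i\in[L]$. Put
$$F_g=\int_0^1P_g(v)\,dv,\qquad B_{gg}=\alpha F_g,\qquad B_{gj}=\int_0^1\Big(\frac1L-\alpha u_jv\Big)P_{gj}(v)\,dv .$$
None of these depends on $u_g$, and all are at most $2^L$ in absolute value.

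**Lemma C.6 (Exact Balancing).** For every good $\mathbf u$ and all $g,j\in[L]$:

1. $1/L\le F_g\le(1+6\nu)/L$.
2. $\sum_{j}B_{gj}=F_g$.
3. $\sum_{g}u_gB_{gj}=1/L$.
4. $0\le B_{gj}\le(1+\zeta)F_g/L$ if $j\ne g$.

*Proof.* Let $L'=(1-3\nu)L$. For $v\in[0,1)$ we have $1-v\le1+\zeta v\le(1-v)^{-1}$. At most $\nu L$ factors equal $1+\zeta v$, and $\nu L\ge1$. So both $P_g$ and $P_{gj}$ lie between $(1-v)^{L-1}$ and $(1-v)^{L'-1}$. Integrating gives $1/L\le F_g\le1/L'$, which proves item 1.

Some $i\ne g$ has $u_i=1$, so $P_g(1)=0$ and $\int_0^1vP_g'\,dv=-F_g$. We also have
$$\sum_{j\ne g}u_jP_{gj}=-P_g',\qquad\sum_{j\ne g}P_{gj}=(L-1)P_g-vP_g',$$
where the second identity follows from $P_{gj}=P_g+vu_jP_{gj}$. Therefore
$$\sum_{j\ne g}B_{gj}=\frac1L\int_0^1\big((L-1)P_g-vP_g'\big)\,dv+\alpha\int_0^1vP_g'\,dv=(1-\alpha)F_g,$$
which proves item 2.

For item 3, integrate by parts using $P_j(0)=1$ and $P_j(1)=0$:
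$$\sum_{g\ne j}u_gB_{gj}=-\int_0^1\Big(\frac1L-\alpha u_jv\Big)P_j'\,dv=\frac1L-\alpha u_jF_j=\frac1L-u_jB_{jj}.$$

For item 4, let $I=\int_0^1P_{gj}\,dv$ and $J=\int_0^1vP_{gj}\,dv$. Then
$$B_{gj}=I/L-\alpha u_jJ,\qquad F_g=I-u_jJ .$$
The bounds on $P_{gj}$ give $I\ge1/L$ and $0\le J\le1/L'^2$. Since $\alpha\le1-\delta\le(1-3\nu)^2$, we get $\alpha J\le I/L$.

If $u_j=1$, then $B_{gj}\ge0$, and $\alpha\ge1/L$ gives $B_{gj}\le(I-J)/L=F_g/L$. If $u_j=-\zeta$, then $0\le B_{gj}\le(1+\zeta)I/L$ and $F_g\ge I$. ∎

*Proof of Theorem 4.2.* Apply Proposition C.5 with $\mathcal R=[L]$, $A_{0,j}=0$ and $A_{g,j}=B_{gj}$. By Lemma C.6, its hypotheses hold with $p$ uniform and $\sigma=(1+6\nu)/L$.

Class $0$ never occurs, so Lemma C.3 gives one-versus-rest margin $\gamma$. On an example of class $g$, the teacher outputs $j$ with probability $B_{gj}/F_g$. This is exactly $\alpha$ for $j=g$ and at most $(1+\gamma^{1-\delta})/L$ otherwise. Finally, (3) gives $\sigma+1/Q\le(1+\delta)/L$. ∎

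### C.5 Argmax Margins

*Proof of Theorem 4.4.* We now use class $0$ as well and set $w^*_0=0$. Lemma C.3 gives argmax margin $\gamma$.

Write $\eta=1-\alpha$ and $D_j=1/L-u_jF_j$ for $j\in[L]$. For good $\mathbf u$, items 2 and 3 of Lemma C.6 give $\sum_ju_jF_j=1$. Together with item 1 and $\zeta\le1/2$, this yields
$$\sum_jD_j=0,\qquad-\frac{6\nu}L\le D_j\le\frac2L.\tag{5}$$

Given distributions $R_0,\dots,R_L$ on $\mathcal R$ and a weight $\kappa\in[\delta/2,1)$, set
$$A_{g,o}=(1-\kappa)F_gR_g(o)\quad(g\ge1),\qquad A_{0,o}=\kappa R_0(o)+(1-\kappa)\sum_{j=1}^LD_jR_j(o).$$
These functions are bounded by $8^L$, and
$$\sum_{g=0}^Lu_gA_{g,o}=\kappa R_0(o)+\frac{1-\kappa}L\sum_{j=1}^LR_j(o)$$
is a fixed distribution. The teacher's output has law $R_g$ on class $g\ge1$. On class $0$ its law is
$$R_0+\frac{1-\kappa}{\kappa}\sum_jD_jR_j.\tag{6}$$
Provided (6) is nonnegative, Proposition C.5 applies with $\sigma=\kappa$, since $F_g\le2/L\le\delta/2$.

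*Part 1.* Let $R_g$ put mass $\alpha$ on $g$ and $\eta/L$ on every other class. Choose $\kappa$ with $(1-\kappa)/\kappa=\delta\eta/2$. By (5), the law (6) gives label $0$ probability exactly $\alpha$, and gives label $j\ge1$ probability
$$\frac\eta L+\frac{\delta\eta}2\Big(\alpha-\frac\eta L\Big)D_j\in\Big[\frac{(1-\delta)\eta}L,\frac{(1+\delta)\eta}L\Big].$$
The accuracy is limited to $\kappa+1/Q\le1-\delta\eta/4$, by (3) and $\eta\ge\delta$.

*Part 2.* Let $\mathcal R$ consist of the ranked pairs $(j,0)$ and $(0,j)$ with $j\in[L]$. Let $R_j$ put mass $\alpha$ on $(j,0)$ and $\eta$ on $(0,j)$. Let $R_0$ put mass $\alpha/L$ on each $(0,j)$ and $\eta/L$ on each $(j,0)$. Take $\kappa=\delta/2$.

Every entry of $R_0$ is at least $\delta/L$. By (5), the correction in (6) subtracts at most $6\nu/(\kappa L)=\delta/L$ from it, so (6) is nonnegative. Since $\sum_jD_j=0$, it ranks class $0$ first with probability exactly $\alpha$. On every class, the reported pair contains the truth. The accuracy is limited to $\delta/2+1/Q\le\delta$. ∎
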